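\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\LARGE \bf Optimal Strategies in an Intruder Classification Game with Resolvent Observation Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defender must decide whether an intruder is a strategic spy or a naive spammer from the number of file server hits in $N$ time slots. Dritsoula, Loiseau and Musacchio showed that, if this number is observed exactly, one of $2(N+1)$ explicit rules is an equilibrium strategy, whatever the spammer's distribution. We extend their theorem to noisy records. Suppose the count is corrupted by a Markov chain that runs for an exponential time and erases hits one at a time, though it may insert them in bursts. Suppose also that the unbiased estimate of the spy's reward is nondecreasing in the record. Then at most $3N+2$ rules, independent of the spammer, generate all of the defender's equilibrium strategies, and the spy has an explicit equilibrium strategy. Threshold rules suffice when the chain only erases hits, but can fail otherwise. For arbitrary chains and rewards, $N+1$ rules suffice whenever some equilibrium flags no record with certainty. We characterize the invertible channels for which, for every reward, the spy's payoff determines the equilibrium rule. Finally, if each hit is logged independently with a fixed probability, and detection costs the spy as much as $\eta N$ hits earn for a small constant $\eta$, then exponentially many rules are needed.
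\end{abstract}

\section{Introduction}

Security decisions are made from logs, and logs contain errors. Sensors miss events, entries are dropped, and harmless traffic is recorded as an attack. A strategic intruder will take such errors into account. We ask how much of the equilibrium theory of intruder classification survives when the record differs from what the intruder did.

Dritsoula, Loiseau and Musacchio~\cite{DLM12} introduced the game that we study, with exact observation. Their main theorem says that equilibrium strategies of the defender maximize a quantity called defendability, and that a maximizer is found in a list of $2(N+1)$ mixtures of thresholds. The list does not depend on the spammer, the prior, or the false alarm cost. They later allowed more general payoffs~\cite{DLM12b}, and then arbitrary attack vectors and classifiers~\cite{DLM17}. In the latter setting they determined all equilibria and proved that thresholds on the reward suffice.

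Roussillon and Loiseau~\cite{RL21} allow several attacker types and variable detection costs. They parametrize the optimal rule by the payoffs conceded to the attacker, and we borrow this idea. In all of these papers the defender sees the attack itself, so each detection probability can be set separately. Under noise, flagging one record changes the detection probability of many attacks.

Petrova et al.~\cite{Petrova} add observation noise to a classification game with a false alarm budget and solve it numerically. Yasodharan and Loiseau~\cite{YL19} let the attacker choose the distribution of the observed samples. They obtain a likelihood ratio form and error exponents, and leave the exact structure of their equilibria open. We study a different family of channels, for which that structure can be determined.

Our tools are classical. They are least elements of polyhedra and polyhedral lattices~\cite{CV72,Vei89}, the least superharmonic majorant of optimal stopping~\cite{Dyn63}, the Lewy--Stampacchia inequality~\cite{LS71}, and balayage. The link between the principles of potential theory and inverse $M$-matrices goes back to Choquet and Deny; see~\cite{DMS14}. The main difficulty here is that flagging probabilities cannot exceed one, a constraint that optimal stopping ignores. We handle it by raising the obstacle of the stopping problem.

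Our contributions concern one spy type with a constant detection cost.
\begin{itemize}
\item We solve the \emph{regular} games of Definition~\ref{def:regular}, in which the noise runs for an exponential time, hits are erased one at a time, and the estimated reward is nondecreasing. A list of at most $3N+2$ rules serves every spammer (Theorems~\ref{thm:main} and~\ref{thm:spy}). The list in~\cite{DLM12} is the noiseless case.
\item For any noise chain and any reward, we describe the equilibrium rules that flag no record with certainty (Theorem~\ref{thm:index}).
\item We show that restrictions on the noise are needed. Theorem~\ref{thm:converse} gives exact conditions on an invertible channel for the spy's payoff to determine the rule. Theorem~\ref{thm:binomial} shows that binomial loss can force an exponentially long list, even with the linear rewards and threshold rules of~\cite{DLM12}.
\end{itemize}

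Section~\ref{sec:model} sets up the game and Section~\ref{sec:analysis} contains the proofs. Section~\ref{sec:num} works out two examples, and Section~\ref{sec:concl} lists what remains open.

\section{Game Model}\label{sec:model}

The intruder is a spy with probability $p\in(0,1)$ and a spammer otherwise. He hits the file server $x\in X=\{0,\dots,N\}$ times, where $N\ge1$. The spy chooses $x$. The spammer's count $Z$ has a known distribution, which has full support as in~\cite{DLM12}. In both cases the defender sees a \emph{record} $y\in X$, drawn with probability $K(x,y)$.

A \emph{rule} $\pi\in[0,1]^X$ gives the probability of flagging each record as coming from a spy. The resulting detection probabilities are $d=K\pi$. A rule is \emph{unsaturated} if $\pi(y)<1$ for all $y$.

\medskip
\noindent\textbf{Notational Conventions:} Functions on $X$ are column vectors, a prime denotes transposition, and inequalities are componentwise. Scalars also denote constant vectors. We write $\delta_x$ for a unit vector, $\|\cdot\|$ for the $\ell_1$ norm, and $\max[h]$ for the largest entry of $h$. Intervals of states, such as $(x,N]$, are sets of integers.

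\subsection{Spy's cost function}

The spy earns $R(x)$ and pays $c_d>0$ if he is flagged. Put $r=R/c_d$. In units of $c_d$, a mixed strategy $\alpha$ costs him $\alpha'(d-r)$, and we call $\alpha'(r-d)$ his payoff. The reward in~\cite{DLM12} is $c_a$ per hit, so that $r(x)=\kappa x$ with $\kappa=c_a/c_d$.

\subsection{Defender's reward function}

The defender loses what the spy gains, and pays $c_{fa}>0$ for flagging a spammer. After division by $pc_d$, his expected payoff is
\[
-\alpha'(r-d)-\nu'd,\qquad\text{where}\quad \nu(x)=\frac{(1-p)\,c_{fa}}{p\,c_d}\Pr\{Z=x\}>0 .
\]
The spammer, the prior and the false alarm cost enter only through $\nu$.

\subsection{Observation noise}

Let $L$ be the generator of a continuous-time Markov chain on $X$, with jump rates $L(x,y)\ge0$ for $y\ne x$. Start the chain at the true count and read it at an independent exponential time $\tau$ of mean one. This gives the \emph{resolvent channel} $K=\int_0^\infty e^{-t}e^{tL}\,dt=(I-L)^{-1}$. Its inverse $A=K^{-1}$ acts by
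\begin{equation}\label{eq:A}
Ah(x)=h(x)+\sum_{y\neq x}L(x,y)\bigl(h(x)-h(y)\bigr).
\end{equation}
Put $\hat r=Ar$. Since $K\hat r=r$, the number $\hat r(y)$ is the unbiased estimate of the reward from the record $y$.

\begin{definition}[Regular game]\label{def:regular}
A resolvent channel is \emph{single-loss} if $L(x,y)=0$ for $y<x-1$. A game is \emph{regular} if its channel is single-loss and $\hat r$ is nondecreasing. A single-loss channel is \emph{birth--death} if $L(x,y)=0$ for $y>x+1$, and \emph{pure-loss} if $L(x,y)=0$ for $y>x$.
\end{definition}

For $r(x)=\kappa x$, a single-loss channel gives a regular game whenever the drift $\sum_yL(x,y)(y-x)$ is nonincreasing in $x$. This covers the following cases, at any noise intensity.
\begin{itemize}
\item $L=0$ is exact observation.
\item $L(x,x-1)=bx$ logs each hit independently with a common random probability $q=e^{-b\tau}$. For $b=1$, this probability is uniform on $[0,1]$.
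\item Adding $L(x,x+1)=a(N-x)$ lets idle slots be recorded as hits.
\item Constant up and down rates give two-sided geometric noise, reflected at the ends of $X$.
\end{itemize}

\subsection{Players' interactions}

The players move simultaneously, and we study Nash equilibria (NE). As in~\cite{DLM17}, the defender may use any rule. Mixtures of thresholds are exactly the nondecreasing rules, with weight $\pi(y)-\pi(y-1)$ on threshold $y$. The \emph{threshold game}, considered in~\cite{DLM12}, allows only these rules. An NE whose rule is nondecreasing is also an NE of the threshold game.

\section{Game-Theoretic Analysis}\label{sec:analysis}

\subsection{Best response analysis}

Following~\cite{DLM12}, define the \emph{defendability} of a rule as
\[
\theta(\pi)=-\max[r-K\pi]-\nu'K\pi .
\]
Let $B(\pi)$ be the set of maximizers of $r-K\pi$, and let $M(\pi)=\{y:0<\pi(y)<1\}$. The first lemma is the standard zero-sum reduction, as used in~\cite{DLM17}.

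\begin{lemma}\label{lem:zs}
For any channel, the NE rules are exactly the maximizers of $\theta$. The same holds in the threshold game, with $\theta$ restricted to nondecreasing rules. If the unrestricted game has a unique NE rule $\pi$, then $|B(\pi)|\ge|M(\pi)|+1$, and equality implies that the NE is unique.
\end{lemma}

\begin{proof}
Adding $\nu'K\pi$ to the spy's payoff does not change his best responses, and it makes the game zero-sum. The minimax theorem gives the first two claims. In the unrestricted game the defender solves
\begin{equation}\label{eq:LP}
\text{minimize } u+\nu'K\pi\quad\text{subject to}\quad K\pi\ge r-u,\quad 0\le\pi\le1,
\end{equation}
and the spy's NE strategies are the optimal multipliers of $K\pi\ge r-u$. A unique optimum is a vertex, so its $|B(\pi)|+N+1-|M(\pi)|$ tight constraints span $\mathbb R^{N+2}$. If there are exactly $N+2$ of them, they are independent and the multipliers are unique.
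\end{proof}

Put
\[
D=K[0,1]^X,\qquad D_u=\{d\in D:d\ge r-u\},\qquad u_0=\max[r]-1 .
\]
The spy's best payoff against any rule lies in $[u_0,u_0+1]$. If an NE gives him payoff $u$, then its detection vector minimizes $\nu'd$ over $D_u$, by~\eqref{eq:LP}. Since $\nu>0$, that vector is the least element of $D_u$ whenever $D_u$ has one.

For a resolvent channel, we call $h$ \emph{superharmonic} if $Ah\ge0$, and \emph{harmonic} at $x$ if $Ah(x)=0$.

\begin{lemma}\label{lem:max}
Every resolvent channel has the following properties.
\begin{enumerate}
\item[(a)] If $h(x)=g(x)$, and $h\ge g$ at all states one jump from $x$, then $Ah(x)\le Ag(x)$.
\item[(b)] If $Ah\ge0$ on a set $C$, and $h\ge0$ at all states outside $C$ that are one jump from $C$, then $h\ge0$ on $C$.
\item[(c)] Every $g$ has a least superharmonic majorant $V[g]$. It is harmonic off the \emph{contact set} $\{V[g]=g\}$, and $AV[g]\le Ag$ on that set.
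\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from~\eqref{eq:A}. In (b), a negative minimum of $h$ over $C$, attained at $x$, would give $Ah(x)\le h(x)<0$.

The superharmonic majorants of $g$ form a closed set that is bounded below and contains all large constants. By (a) it is closed under pointwise minima, so it has a least element. If $AV[g](x)>0$ at a point off the contact set, we could lower $V[g](x)$ slightly, because the off-diagonal entries of $A$ are nonpositive. The last claim is (a).
\end{proof}

For $S\subseteq X$, let $H_Sh$ be the function that equals $h$ on $S$ and is harmonic off $S$. By Lemma~\ref{lem:max}(b), this square linear system has a unique solution, the matrix $H_S$ is nonnegative, and
\begin{equation}\label{eq:H}
H_Sh\le h\quad\text{for every superharmonic }h .
\end{equation}
The \emph{balayage} of $\nu$ onto $S$ is $\nu^S=H_S'\nu$. It is supported on $S$. It is obtained by moving the mass of $\nu$ along the noise chain until it first enters $S$, and discarding what has not entered by time $\tau$.

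\subsection{Form of players' strategies in NE}

Throughout this subsection the game is regular.

\subsubsection{Defender's NE strategy}

Let $m$ be the smallest state that the chain can reach from $N$. Downward jumps have size one, so the chain can descend through all of $[m,N]$ and cannot leave this set. Define
\[
\psi(x)=K(x,m)/K(N,m).
\]
Then $\psi>0$ on $[m,N]$ and $\psi(N)=1$. Moreover $A\psi=\delta_m/K(N,m)$, so $\psi$ is superharmonic, and harmonic off $m$.

\begin{lemma}\label{lem:ratio}
We have $\max[r]=r(N)$. If $x\ge m$ and $Ah\ge0$ on $(x,N]$, then $h(z)/\psi(z)\ge h(x)/\psi(x)$ for all $z\ge x$. In particular, $h(x)\le\psi(x)h(N)$.
\end{lemma}

\begin{proof}
The chain can leave $(x,N]$ only by jumping to $x$. If $x$ maximizes $r$, then $\hat r(x)\ge r(x)$ by~\eqref{eq:A}. Hence $A(r-r(x))\ge0$ on $(x,N]$, and Lemma~\ref{lem:max}(b) gives $r(N)\ge r(x)$. For the second claim, apply Lemma~\ref{lem:max}(b) on $(x,N]$ to $h-\psi\,h(x)/\psi(x)$.
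\end{proof}

The lemma shows that a defender who catches the attack $N$ with high probability must also catch nearby attacks. We build this into the obstacle. For $u\in[u_0,u_0+1]$, put
\[
e_u=1-(u-u_0)\psi,\qquad
g_u(x)=\begin{cases}\max\{r(x)-u,\ e_u(x)\},&x\ge m,\\ r(x)-u,&x<m,\end{cases}
\]
and define
\[
d_u=V[g_u],\qquad \pi_u=Ad_u .
\]

\begin{lemma}\label{lem:least}
The vector $\pi_u$ is a rule, and $d_u$ is the least element of $D_u$. Moreover $d_u(N)=r(N)-u$, so the spy's best payoff against $\pi_u$ is $u$.
\end{lemma}

\begin{proof}
Let $d\in D_u$. Then $1-d$ is superharmonic, and Lemma~\ref{lem:ratio} gives
\[
1-d(x)\le\psi(x)(1-d(N))\le\psi(x)(u-u_0)\qquad(x\ge m).
\]
So $d$ is a superharmonic majorant of $g_u$, and $d\ge d_u$.

To see that $d_u\in D_u$, it suffices by Lemma~\ref{lem:max}(c) to show that $Ag_u\le1$. If $x\ge m$ and $g_u(x)=e_u(x)$, then $Ag_u(x)\le Ae_u(x)\le1$ by Lemma~\ref{lem:max}(a). At any other $x$ we have $g_u(x)=r(x)-u$, so $Ag_u(x)\le\hat r(x)-u$.

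Suppose that $\hat r(x)-u>1$ at such an $x$. The function $h=r-u-1$ is nonpositive, and $Ah>0$ on $[x,N]$ because $\hat r$ is nondecreasing. At a minimizer of $h$ over $[m,N]$ we have $Ah\le h\le0$, so $x>m$. Lemma~\ref{lem:ratio} now gives $h(x)\le\psi(x)h(N)=-\psi(x)(u-u_0)$. This says that $r(x)-u\le e_u(x)$, contrary to the choice of $x$.

Finally, the constant $r(N)-u$ belongs to $D_u$, which gives $d_u(N)=r(N)-u$.
\end{proof}

Split the contact set $S$ of $d_u$ into
\[
S_2=\{x\ge m:d_u(x)=e_u(x)\}\qquad\text{and}\qquad S_1=S\setminus S_2 .
\]
Then $N\in S_2$, and $d_u=r-u$ on $S_1$.

\begin{lemma}\label{lem:pieces}
There are points $u_0<u_1<\dots<u_J=u_0+1$, with $J\le3N+1$, such that $S_1$ and $S_2$ are constant on each $(u_{j-1},u_j)$ and $d_u$ is affine on each $[u_{j-1},u_j]$. Each $d_u(x)$ is convex in $u$. All $u_j$ and $\pi_{u_j}$ can be found by solving $O(N^2)$ linear systems of order at most $N+1$.
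\end{lemma}

\begin{proof}
The number $d_u(x)=\min\{d(x):d\in D_u\}$ is the value of a linear program whose right-hand side is affine in $u$. It is therefore convex and continuous in $u$. The functions
\[
d_u(x)-r(x)+u\quad(x\in X)\qquad\text{and}\qquad d_u(x)-e_u(x)\quad(x\ge m)
\]
are convex and nonnegative, so each vanishes on a closed interval, possibly empty. For $x=N$ both vanish identically. Those of the second kind vanish at $u_0$, since $e_{u_0}=1$. Hence there are at most $2N+N$ endpoints besides $u_0$ and $u_0+1$. Between consecutive endpoints $S_1$ and $S_2$ are constant, and $d_u=H_Sg_u$ is affine.

To compute $V[g]$ we use Chandrasekaran's method~\cite{Cha70}. Start with $S=X$. While $AH_Sg(x)<0$ for some $x\in S$, delete one such $x$ from $S$. Each deletion raises $H_Sg$, by Lemma~\ref{lem:max}(b), and $H_Sg\le H_SV[g]\le V[g]$ throughout. So after at most $N+1$ deletions we have $H_Sg=V[g]$. Running this at $u_j+\epsilon$, with $\epsilon$ a symbolic infinitesimal, gives the affine formula for $d_u$ on the next piece. That piece ends at $u_0+1$, or where one of the linear inequalities $Ad\ge0$, $d\ge r-u$, and $d\ge e_u$ on $[m,N]$ is about to fail.
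\end{proof}

\begin{table}[t]
\caption{Shapes of $\pi_u$. The values at $s$, $f$ and $t$ are given by $Ad_u$.}\label{tab:forms}
\centering
\smallskip
\begin{tabular}{|l|c|c|c|c|}
\hline
Case & $\pi_u(y)=0$ & $\pi_u(y)=\hat r(y)-u$ & $\pi_u(y)=0$ & $\pi_u(y)=1$\\
\hline
unsaturated & $y<s$ & $s<y$ & & \\
\hline
pure-loss & $y<s$ & $s<y<t$ & & $t<y$\\
\hline
birth--death & $y<s$ & $s<y<f$ & $f<y<t$ & $t<y$\\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:shape}
If $\pi_u$ is unsaturated, or the channel is pure-loss or birth--death, then $\pi_u$ has the corresponding shape in Table~\ref{tab:forms} for some $s\le f\le t$. In the first two cases $\pi_u$ is nondecreasing. In the first case $B(\pi_u)=[s,N]$ and $\hat r(s)\ge u$.
\end{lemma}

\begin{proof}
We use the following observation. If $d_u(s)=r(s)-u$, then
\begin{equation}\label{eq:s}
0\le\pi_u(s)\le\hat r(s)-u
\end{equation}
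by Lemma~\ref{lem:max}(a). Let $C\subseteq(s,N]$ be a set on which $d_u$ is harmonic and exceeds $r-u$, and suppose that every jump out of $C$ lands where $d_u=r-u$. Then $A(r-u-d_u)=\hat r-u\ge0$ on $C$. Lemma~\ref{lem:max}(b) gives $d_u\le r-u$ on $C$, so $C$ is empty.

Suppose that $\pi_u$ is unsaturated. For small $\epsilon>0$, the vector $(1-\epsilon)d_u+\epsilon V[r-u]$ lies in $D_u$ and is at most $d_u$. Hence $d_u=V[r-u]$. Let $s$ be the first point where $d_u=r-u$. The observation, applied to $C=\{y>s:d_u(y)>r(y)-u\}$, gives $d_u=r-u$ on $[s,N]$. So $\pi_u=\hat r-u$ above $s$ and $\pi_u=0$ below $s$. Monotonicity follows from~\eqref{eq:s}.

For the other two cases put $t=\min S_2$. Lemma~\ref{lem:ratio}, applied to $1-d_u$, gives $S_2=[t,N]$. Therefore $\pi_u=Ae_u=1$ above $t$. Also $\pi_u=0$ off $S$. If $S_1$ is empty, take $s=f=t$. Otherwise let $s$ and $f$ be its first and last elements.

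For a birth--death channel, take $C=(s,f)\setminus S_1$. This gives $S_1=[s,f]$, and hence the third row. For a pure-loss channel, take $C=(s,t)\setminus S_1$. This gives $S_1=[s,t)$, and hence the second row. In that case $d_u-r+u$ is zero at $t-1$ and nonnegative at $t$, so $\pi_u(t)\ge\hat r(t)-u$. With~\eqref{eq:s}, this shows that $\pi_u$ is nondecreasing.
\end{proof}

Nothing constructed so far depends on $\nu$. Let $-\lambda_j$ be the slope of $u\mapsto\nu'd_u$ on $[u_{j-1},u_j]$, and put $\lambda_0=\infty$ and $\lambda_{J+1}=0$. Since $\nu'd_u$ is convex and nonincreasing, the sequence $(\lambda_j)$ is nonincreasing. The preceding lemmata yield the main theorem.

\begin{theorem}\label{thm:main}
In a regular game, the at most $3N+2$ rules $\pi_{u_0},\dots,\pi_{u_J}$ depend only on $K$ and $r$, and are computable in polynomial time. For every $\nu>0$ the following hold.
\begin{enumerate}
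\item The NE rules are exactly the convex combinations of those $\pi_{u_j}$ for which $\lambda_j\ge1\ge\lambda_{j+1}$. Each NE rule equals $\pi_u$, where $u$ is the spy's payoff.
\item The NE rule is unique if and only if no $\lambda_j$ equals $1$.
\item NE rules have the shapes of Table~\ref{tab:forms} in the cases listed there. An NE rule is a mixture of thresholds if it is unsaturated or if the channel is pure-loss.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\pi$ be a rule and put $u=\max[r-K\pi]$. By Lemma~\ref{lem:least},
\[
\theta(\pi)\le-u-\nu'd_u=\theta(\pi_u),
\]
with equality only if $\pi=\pi_u$. By Lemma~\ref{lem:zs}, the NE rules are thus the $\pi_u$ for which $u$ minimizes $u+\nu'd_u$. This function is convex, with slope $1-\lambda_j$ on the $j$th piece. The map $u\mapsto\pi_u$ is injective and affine on each piece, and the maximizers of the concave function $\theta$ form a convex set. This proves the first two statements. The third is Lemma~\ref{lem:shape}.
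\end{proof}

Once the vectors $d_{u_j}$ are stored, binary search on the slopes finds an NE rule for a new $\nu$ in $O(N\log N)$ arithmetic operations.

For $L=0$ and $r(x)=\kappa x$ we get $\pi_u=\max\{r-u,0\}$. The breakpoints $u=\kappa s$ give the first form in the theorem of~\cite{DLM12}, and $u=u_0$ gives the second. If instead $L(x,x-1)=bx$, then $\hat r(y)=\kappa(1+b)y$. The defender is still uniform on the interior thresholds, but their common weight rises from $c_a/c_d$ to $c_a/(c_d\,\mathbb E q)$.

\subsubsection{Attacker's NE strategy}

Take the sets $S$, $S_1$ and $S_2$ of the piece $(u_{j-1},u_j)$, and define
\[
\sigma_j=\sum_{x\in S_1}\nu^S(x)\,\delta_x+\Bigl(\sum_{x\in S_2}\psi(x)\,\nu^S(x)\Bigr)\delta_N .
\]
Put $\sigma_{J+1}=0$.

\begin{lemma}\label{lem:sweep}
For $1\le j\le J$ we have $\|\sigma_j\|=\lambda_j$. For $u\in[u_{j-1},u_j]$, the vector $\sigma_j$ is supported on $B(\pi_u)$, and $d_u$ maximizes $(\sigma_j-\nu)'d$ over $D$.
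\end{lemma}

\begin{proof}
By continuity, on the closed piece we have $d_u=H_Sd_u$, with $d_u=r-u$ on $S_1\cup\{N\}$ and $d_u=e_u$ on $S_2$. This gives the claim about the support. Differentiating $\nu'd_u=(\nu^S)'d_u$ gives $\lambda_j=\|\sigma_j\|$. Up to a constant independent of $d$, the quantity $(\sigma_j-\nu)'d$ equals
\[
-\nu'\bigl[d-H_Sd\bigr]-\sum_{x\in S_2}\nu^S(x)\bigl[\psi(x)(1-d(N))-(1-d(x))\bigr].
\]
For $d\in D$, both brackets are nonnegative, by~\eqref{eq:H} and Lemma~\ref{lem:ratio}. Both vanish at $d=d_u$.
\end{proof}

\begin{theorem}\label{thm:spy}
In a regular game, let $\lambda_j\ge1\ge\lambda_{j+1}$ and $\pi=\pi_{u_j}$. If $j\ge1$, let $\alpha$ be a convex combination of $\sigma_j$ and $\sigma_{j+1}$ of total mass one. If $j=0$, let $\alpha=\sigma_1+(1-\lambda_1)\delta_N$. Then $(\alpha,\pi)$ is an NE.

It is the only NE if the NE rule is unique and $|B(\pi)|=|M(\pi)|+1$. For a unique NE rule, this equality holds whenever $\pi$ is unsaturated and $\hat r$ is strictly increasing.
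\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sweep}, $\alpha$ is supported on $B(\pi)$ and $d_{u_j}$ maximizes $(\alpha-\nu)'d$ over $D$. For $j=J$ we also use that $d_{u_J}=0$ maximizes $-\nu'd$. For $j=0$ we also use that $d_{u_0}(N)=1$. So each player is best responding.

Uniqueness follows from Lemma~\ref{lem:zs}. If $\pi$ is unsaturated and $\hat r$ is strictly increasing, Lemma~\ref{lem:shape} gives $B(\pi)=[s,N]$ and $M(\pi)\supseteq(s,N]$. The inequality in Lemma~\ref{lem:zs} is then an equality.
\end{proof}

For a birth--death channel, $\sigma_j$ equals $\nu$ on $(s,f)$, and its remaining mass is at $s$, $f$ and $N$. Thus the truncated spammer distribution seen in~\cite{DLM12} persists, but it may now be truncated from above as well.

A unique rule alone does not imply a unique NE, even in the setting of~\cite{DLM12}. For $N=1$, $L=0$, $r=(0,1)'$ and $\nu=(1,1/2)'$, the only NE rule is $(0,1)'$, while every $\alpha$ with $\alpha(1)\ge1/2$ is an NE strategy.

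\subsection{Arbitrary chains and rewards}

We now drop regularity. The order of $X$ plays no role in the next theorem, so its elements may stand for arbitrary feature vectors. Put
\[
v_u=V[r-u],\qquad \gamma(x)=\max\{u\in\mathbb R:v_u(x)=r(x)-u\}.
\]
This is the Gittins index of the noise chain with running cost $\hat r$, in the retirement formulation of Whittle~\cite{Whi80}.

\begin{theorem}\label{thm:index}
Let $K$ be any resolvent channel and $r$ any reward. An unsaturated NE rule that gives the spy payoff $u$ equals $Av_u$, and is positive exactly on $\{\gamma>u\}$.

If such a rule exists, then $Av_{u^*}$ is an NE rule for one of the at most $N+1$ values $u^*$ of $\gamma$. The convex combination of $\nu^{\{\gamma\ge u^*\}}$ and $\nu^{\{\gamma>u^*\}}$ of mass one is then an NE strategy of the spy.
\end{theorem}

\begin{proof}
The function $v_u+u$ is the least $h\ge r$ with $Ah\ge u$. It is therefore nondecreasing, convex and continuous in $u$. It equals $r$ for $u\le\min_x\hat r(x)$, and equals $u$ for $u\ge\max[r]$. So $\gamma$ is well defined, and the contact set of $v_u$ is $S=\{\gamma\ge u\}$.

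Away from the values of $\gamma$, the set $S$ is locally constant and $v_u=H_S(r-u)$. There $\nu'v_u$ has derivative $-\|\nu^S\|$, and $Av_u$ has derivative $-AH_S1$. The latter is zero off $S$, and at most $-1$ on $S$ by~\eqref{eq:H} and Lemma~\ref{lem:max}(a). Hence $Av_u$ is nonincreasing in $u$ and is positive exactly on $\{\gamma>u\}$.

An unsaturated optimum $(\pi,u)$ of~\eqref{eq:LP} remains optimal when the constraints $\pi\le1$ are removed. So $K\pi=v_u$, and $u$ minimizes $u+\nu'v_u$ over $\mathbb R$. The largest minimizer $u^*$ is a value of $\gamma$, and
\[
\|\nu^{\{\gamma\ge u^*\}}\|\ge1>\|\nu^{\{\gamma>u^*\}}\| .
\]
Since $0\le Av_{u^*}\le Av_u<1$, the vector $Av_{u^*}$ is a rule. For each of the two sets $S$ in the display, $\nu^S$ is supported on best responses to this rule. By~\eqref{eq:H} we have $(\nu^S-\nu)'d\le0$ on $D$, with equality at $v_{u^*}$. So the stated pair is an NE.
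\end{proof}

\subsection{Necessity of the assumptions on the noise}

The short lists above come from the fact that the spy's payoff determines the rule. We now identify the channels with this property.

\begin{definition}[Rigidity]
A pair $(K,r)$ is \emph{rigid} if any two NE rules that give the spy the same payoff coincide, even when they arise from different vectors $\nu>0$. It is \emph{weakly rigid} if this holds for unsaturated NE rules.
\end{definition}

\begin{theorem}\label{thm:converse}
Let $K$ be an invertible stochastic matrix.
\begin{enumerate}
\item[(a)] $(K,r)$ is weakly rigid for every $r$ if and only if $K$ is a resolvent channel after a relabeling of the records.
\item[(b)] $(K,r)$ is rigid for every $r$ if and only if, in addition, each state has at most one positive jump rate.
\item[(c)] Let $K$ be a resolvent channel with $L(x,x-1)>0$ for all $x\ge1$. Then $(K,r)$ is rigid for every $r$ with nondecreasing $\hat r$ if and only if $K$ is single-loss.
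\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency in (a) and (c) follows from Theorems~\ref{thm:index} and~\ref{thm:main}. In (b), each constraint $Ad(x)\le1$ has the form $(1+b)d(x)-1\le b\,d(y)$ with $b\ge0$. Such constraints are preserved by pointwise minima, as are the constraints $Ad\ge0$. So every nonempty $D_u$ has a least element, which gives rigidity.

For necessity in (a) and (b), put $A=K^{-1}$. Suppose that row $y$ has two nonzero entries of the same sign, in columns $x_1$ and $x_2$. Let $r=K\hat r$, where $\hat r=1/2$ off $y$. Take $\hat r(y)=-\epsilon$ if the sign is positive, and $\hat r(y)=1+\epsilon$ if it is negative. For $i=1,2$ put
\[
d^i=r+\epsilon\,\delta_{x_i}/|A(y,x_i)|,\qquad \pi^i=Ad^i .
\]
Then $\pi^i(y)$ is $0$ in the positive case and $1$ in the negative case. For small $\epsilon>0$, the other entries lie in $(0,1)$. Let $\alpha^i$ be uniform on $B(\pi^i)=X\setminus\{x_i\}$. Put $\nu^i=\alpha^i\pm\epsilon A(y,\cdot)'$, using the sign of the two entries. For small $\epsilon$ we have $\nu^i>0$, and $(\alpha^i-\nu^i)'K\pi=\mp\epsilon\,\pi(y)$ is maximized by $\pi^i$. So $\pi^1\neq\pi^2$ are NE rules with spy payoff $0$. In the positive case they are unsaturated.

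Weak rigidity therefore allows at most one positive entry in each row of $A$. Since $KA=I$ and $K\ge0$, every column has a positive entry. After permuting the rows, the positive entries form the diagonal. As $A1=1$, the matrix $I-A$ is then a generator. Rigidity also allows at most one negative entry in each row, which gives (b).

For necessity in (c), suppose that $L(x,y)>0$ with $y<x-1$. Put $C=[x,N]$ and $S=X\setminus C$. Let $\hat r=1/2$ on $S$ and $\hat r=1+\epsilon$ on $C$. For $z\in\{y,x-1\}$, the function $H_S\delta_z$ is positive on $C$, because the chain can descend to $x$ and then jump to $z$. Choose $b$ with $bH_S\delta_z\ge1$ on $C$ for both $z$, and put
\[
d^z=r+\epsilon\,(bH_S\delta_z-1+H_S1).
\]
Then $d^z\ge r$, with equality on $S\setminus\{z\}$. Also $Ad^z=1$ on $C$, and $0<Ad^z<1$ on $S$ for small $\epsilon$. So both $d^z$ lie in $D_0$.

A least element $d$ of $D_0$ would thus equal $r$ on $S$. Since $A(r-d)\ge\epsilon$ on $C$, Lemma~\ref{lem:max}(b) would give $d=r$, which violates $Ad\le1$. So $D_0$ has no least element. Consequently two different points of $D_0$ each minimize $\nu'd$ over $D_0$ for some $\nu>0$. For either point $d$, duality gives $\alpha\ge0$, supported on $\{d=r\}$, such that $d$ maximizes $(\alpha-\nu)'d$ over $D$. We have $\alpha\ne0$, since otherwise $d=0$, whereas $d\ge r>0$. Dividing $\alpha$ and $\nu$ by $\|\alpha\|$ gives an NE with spy payoff $0$. So rigidity fails.
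\end{proof}

Failure of rigidity does not by itself exclude a short list. The next theorem excludes one for the \emph{binomial channel} $K(x,y)=\binom xy q^y(1-q)^{x-y}$. If $q$ were drawn uniformly from $[0,1]$, Theorem~\ref{thm:main} would give at most $3N+2$ rules for a linear reward. Here $q$ is fixed.

\begin{theorem}\label{thm:binomial}
Fix $q\in(0,1)$. For every sufficiently small $\eta>0$ there is $\epsilon>0$ such that the following holds for all large $N$. Take the binomial channel and $r(x)=x/(\eta N)$, and fix any $\lambda\ge1$. A list that contains an NE rule for every $\nu>0$ with $\|\nu\|=\lambda$ has at least $2^{\lfloor\epsilon N\rfloor-1}$ members. The same is true in the threshold game.
\end{theorem}

\begin{proof}
Put $c=\eta N$, $W=X\cap[N-c/8,N]$ and $k=\lfloor\epsilon N\rfloor$. We take $\epsilon\le\eta/16$, so that $k\le|W|/2$.

\emph{Part I: every rule satisfies $|B(\pi)\cap W|\le|W|/2$.}
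Let $u=\max[r-K\pi]$, which lies between $N/c-1$ and $N/c$. The entire function
\[
F(z)=(1-q)^z\sum_{y=0}^N\binom zy\Bigl(\frac q{1-q}\Bigr)^y\pi(y)-\frac zc+u
\]
equals $K\pi-r+u$ on $X$, so it vanishes on $B(\pi)$. At $x_0=N-\lceil2c\rceil$ we have $F(x_0)\ge1$, and $W$ lies within distance $3c$ of $x_0$.

We bound $F$ on the disc $|z-x_0|\le6c$. There $|z-N|\le9c$ and $|z/c-u|\le10$. Write $a=\operatorname{Re}z$, and assume that $36\eta\le1-q$.

For $0\le j<y\le(1+q)N/2$ we have $a-j\ge(1-q)N/4$, and hence
\[
|z-j|\le(a-j)\exp\frac{(6c)^2}{2(a-j)^2}\le(\lceil a\rceil-j)\exp\frac{288\eta^2}{(1-q)^2}.
\]
By the binomial theorem, these values of $y$ contribute at most
\[
(1-q)^{-1}\exp\bigl(288\eta^2N/(1-q)^2\bigr)
\]
to $|F(z)|$. For larger $y$, use $|\binom zy|\le\binom{N'}y$, where $N'=N+\lceil9c\rceil$. By Hoeffding's inequality these terms contribute at most
\[
(1-q)^{-18c-1}\Pr\Bigl\{\mathrm{Bin}(N',q)>\tfrac{(1+q)N}2\Bigr\}\le(1-q)^{-18c-1}e^{-(1-q)^2N/25}.
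\]
This is at most $1$ for small $\eta$ and large $N$. Jensen's formula now bounds the number of zeros within distance $3c$ of $x_0$ by $420\eta^2N/(1-q)^2+O(1)$. For small $\eta$ and large $N$, this is at most $\eta N/16\le|W|/2$.

\emph{Part II: for each $T\subseteq W$ of size $k-1$, there is a nondecreasing rule with $\pi(0)=0$ and $T\subseteq B(\pi)$.}
Let $\ell(x)=1/2+(x-N)/c$ and $\hat\ell(y)=\ell(y/q)$. Then $K\hat\ell=\ell$, and $r-\ell$ is constant. Let $\chi$ be the continuous function that is the identity on $[1/4,3/4]$ and has slope $1/N$ elsewhere. Put $\pi^\circ(0)=0$, and $\pi^\circ(y)=\chi(\hat\ell(y))$ for $y\ge1$. For large $N$, the latter values lie in $[1/5,4/5]$, and all increments of $\pi^\circ$ are at least $N^{-2}$.

The difference $\pi^\circ-\hat\ell$ is bounded independently of $N$. It vanishes for $|y-qN|\le qc/4$, and is nonnegative for smaller $y$. Put $\xi=K\pi^\circ-\ell$. By Hoeffding's inequality there is $\zeta=\zeta(q,\eta)>0$ such that, with $\rho=e^{-\zeta N}$ and $N$ large,
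\[
\xi\ge-\rho\ \text{ on }X,\qquad|\xi|\le\rho\ \text{ on }W.
\]
Also $\xi(0)=-\ell(0)>0$.

We correct this error with a squared polynomial, as in the usual proof that cyclic polytopes are neighborly~\cite{Gale}. Put $U=T\cup\{0\}$ and $\Gamma=(2eN/k)^k$. The product of the distances from an integer to $j$ other distinct integers is at least $\min_i i!\,(j-i)!\ge j!/2^j$. So the Lagrange basis polynomials of $U$ are bounded by $\Gamma$ on $X$, and
\[
\omega(x)=\frac{2^k}{k!}\prod_{t\in U}(x-t)
\]
satisfies $1\le|\omega|\le\Gamma$ on $X\setminus U$. Let $P_0$ be the Lagrange polynomial equal to $-\xi$ on $T$ and to $0$ at $0$. Then $|P_0|\le k\Gamma\rho$ on $X$. Put
\[
P=P_0+(k\Gamma+1)\rho\,\omega^2 .
\]
Then $\xi+P\ge0$ on $X$, with equality on $T$. Also $P(0)=0$, the degree of $P$ is at most $2k$, and $|P|\le3k\Gamma^3\rho$ on $X$.

The channel maps the function $\binom{\cdot}{j}$ to $q^j\binom{\cdot}{j}$. In Newton's expansion $P=\sum_{j\le2k}\Delta^jP(0)\binom{\cdot}{j}$ we have $|\Delta^jP(0)|\le2^j\max_X|P|$. Using $\sum_{j\le2k}\binom Nj\le(eN/2k)^{2k}$, we obtain
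\[
|K^{-1}P|\le\Bigl(\frac{eN}{qk}\Bigr)^{2k}3k\Gamma^3\rho\le\rho\,e^{O(\epsilon\log(1/\epsilon))N}.
\]
Choose $\epsilon$ so small that this is at most $e^{-\zeta N/2}$. For large $N$, the vector $\pi=\pi^\circ+K^{-1}P$ is then a nondecreasing rule, and $\pi(0)=P(0)=0$. Since $K\pi-\ell=\xi+P$, we have $T\subseteq B(\pi)$.

\emph{Part III: counting.}
Let $\mu_T$ be the uniform distribution on $T$, and put $\nu_T=\mu_T+(\lambda-1)\delta_0$. For this vector,
\[
\theta(\pi)\le-\mu_T'r-(\lambda-1)\pi(0),
\]
with equality exactly when $T\subseteq B(\pi)$. By Part II, the maximum of $\theta$ in either game is $-\mu_T'r$, and every maximizer has $T\subseteq B(\pi)$.

The vector $\nu_T$ is a limit of positive vectors of norm $\lambda$. By Lemma~\ref{lem:zs} and continuity, a finite list as in the statement contains a maximizer for each $\nu_T$. By Part I, one rule serves at most $\binom{\lfloor|W|/2\rfloor}{k-1}\le2^{1-k}\binom{|W|}{k-1}$ of the sets $T$. So the list has at least $2^{k-1}$ members.
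\end{proof}

Fixing $\|\nu\|$ means that $p$ and all costs can be held fixed while only the spammer's distribution varies. The bound concerns lists of exact equilibria. Each single instance is still solved by the linear program~\eqref{eq:LP}.

\section{Numerical Results}\label{sec:num}

Both examples are exact, and both have $N=4$ and $r(x)=x/8$.

First take $L(x,x-1)=x$, so that the record is uniform on $\{0,\dots,x\}$. Let $\nu=(1,4,6,4,1)'/12$, which corresponds to a Bernoulli spammer. At $u=1/8$ the two adjacent values of $\lambda_j$ are $15/12$ and $11/12$. By Theorem~\ref{thm:spy}, the unique NE is
\[
\pi=(0,0,3,5,7)'/8,\qquad\alpha=(0,1,6,4,1)'/12 .
\]
Without noise the rule would be $(0,0,1,2,3)'/8$. The weight of each interior threshold has doubled, and the lowest threshold receives extra weight.

Next let the chain move up by one at rate $3$ and down by one at rate $1$, and let $\nu(x)=1/10$ for all $x$. Here $\psi=(124,29,7,2,1)'$. At $u=-11/24$ we have $d_u=(11,14,17,22,23)'/24$, and the adjacent values of $\lambda_j$ are $6/5$ and $3/5$. We obtain
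\[
\pi=(2,8,5,24,24)'/24,\qquad\alpha=(3,3,1,0,23)'/30 .
\]
As a direct check, $r-d_u=-(11,11,11,13,11)'/24$ and $(\alpha-\nu)'K=(0,0,0,2,13)/30$. Since $|B(\pi)|=4$ and $|M(\pi)|=3$, this is the only NE. It flags two recorded hits less often than one. So the sufficiency of thresholds, proved in~\cite{DLM17} for exact observation, can fail under noise even with a linear reward.

\section{Conclusion}\label{sec:concl}

In regular games, the defender can prepare $O(N)$ rules before learning anything about the spammer, and one of them is an exact equilibrium strategy. The spy's strategy is obtained by sweeping the spammer's distribution along the noise chain. Under binomial loss, no list of subexponential length need exist. Three questions are left open: the form of saturated equilibria for general chains, the solution of the threshold game when the unrestricted NE rule is not monotone, and the size of the list when there are several spy types.

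\end{document}
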